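# Tight Approximation Thresholds for Interval Certifications via List Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *sound interval certification* for a multilayered perceptron (MLP) is an axis-aligned box around an input on which the prediction is constant. Papamichail, Varsos, Flouris and Marques-Silva showed that, unless $\mathbf P=\mathbf{NP}$, its volume cannot be maximized in polynomial time, even when verification is free. We determine how well the optimum can be *approximated*. Let the input be the center of $[-1,1]^d$ and have robustness radius at least $\rho$, for a fixed rational $0<\rho<1$. The largest sound $\ell_\infty$-sphere then approximates the minimum edge length within $(1+\rho)/(2\rho)$, and both the perimeter and the $d$-th root of the volume within $1/\rho$. We prove that every smaller constant is $\Sigma_2^p$-hard, already for one hidden layer. Thus, unless the polynomial hierarchy collapses, no polynomial-time algorithm has a better constant ratio than the sphere, even with free calls to verifiers, SAT solvers and MILP solvers. Without the radius assumption, the perimeter is $\Sigma_2^p$-hard to approximate within $d^{1-\varepsilon}$, while a verifier suffices for ratio $d$. Finally, deciding whether any certification of positive volume exists is $\Sigma_2^p$-complete.

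## 1 Introduction

Neural networks are increasingly entrusted with decisions whose failure is costly. Yet a small change to an input can alter their prediction [18]. A standard response is to accompany the prediction with a region in which it provably stays the same. Early methods certify $\ell_\infty$-spheres [20]. Later ones certify intervals with unequal edges, which can be much larger [8,10].

Checking a single interval is $\mathbf{coNP}$-complete [9,14]. Complete verifiers nevertheless solve many instances, so it is natural to treat them as oracles and ask what difficulty remains. Papamichail et al. [12] formalize this as *Sound Interval Maximization* (SIM). They find the largest sound sphere by dichotomic search. For general intervals, their main intractability theorem [12, Sec. 5.1] excludes polynomial-time exact volume maximization, with the oracle's cost ignored, unless $\mathbf P=\mathbf{NP}$. It rests on the hardness of the maximum empty rectangle problem [1].

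That theorem leaves room for good approximations. Giannopoulos et al. [6] exclude exponential ratios for empty boxes anchored at a corner, but they place forbidden points exponentially close to the anchor. Their bound therefore does not apply to inputs with a fixed robustness radius. The theorem also leaves room for exact algorithms that run a SAT solver, or run the verifier on auxiliary networks, since $\mathbf{NP}$-hardness is no obstacle to these.

This work rules out both possibilities. Our main result (Th. 2) gives the *exact* approximation threshold of SIM for every fixed robustness radius, for minimum edge length, perimeter and normalized volume. The sphere attains the threshold. A better constant is achievable with the soundness oracle *iff* $\mathbf P=\mathbf{NP}$, and with an arbitrary $\mathbf{NP}$ oracle *iff* $\mathbf P^{\mathbf{NP}}=\Sigma_2^p$. Th. 3 and Th. 4 treat instances with no assumption on the radius. Tbl. 1 compares these results with earlier ones.

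| Work | Objective | Hardness | Approximation | Fixed radius, tight ratio | Holds with $\mathbf{NP}$ oracle |
|---|---|---|---|---|---|
| Backer, Keil [1] | volume | $\mathbf{NP}$ | ✗ | ✗ | ✗ |
| Giannopoulos et al. [6] | volume | $\mathbf W[1]$ | ✓ | ✗ | ✗ |
| Papamichail et al. [12] | volume, min. edge | $\mathbf{NP}$ | ✗ | ✗ | ✗ |
| This work | volume, min. edge, perimeter | $\Sigma_2^p$ | ✓ | ✓ | ✓ |

*Table 1. Lower bounds for empty boxes (first two rows) and for sound intervals.*

The closest second-level results concern explanations. Barceló et al. [2] prove that finding a minimum sufficient reason for an MLP is $\Sigma_2^p$-complete. This is a Boolean analogue of exact perimeter maximization, and Bassan et al. [3] study its continuous and approximate versions. These problems count the features that are held fixed, whereas fixing even one feature makes the volume and the minimum edge length zero. Wurm [21] proves $\Sigma_2^p$-completeness for backdoor detection. The idea of creating gaps above $\mathbf{NP}$ with error-correcting codes comes from Umans [19] and Mossel and Umans [11]. We make the faces of an interval spell a codeword, and we let *any* sufficiently large set of long edges hold the decoder's computation. One hidden layer can check that computation.

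**Outline.** Sec. 2 fixes notation. Sec. 3 builds MLPs with prescribed counterexamples, and Sec. 4 connects them to list decoding. Sec. 5 derives the thresholds. All proofs are in Appendix A.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $\operatorname{dist}_1$ for the $\ell_1$-distance. The distance to the empty set is infinite.

*Intervals.* The interval $I=[\boldsymbol\ell,\mathbf u]\subset\mathbb R^d$ has edge lengths $u_i-\ell_i$. As in [12], their minimum, sum, product and maximum are the *minimum edge length* $\alpha(I)$, *perimeter* $\pi(I)$, *volume* $v(I)$ and *diameter* $\mathcal A(I)$. We normalize the volume as $\mu=v^{1/d}$. The inequality of means gives

$$\alpha\le\mu\le\pi/d\le\mathcal A. \tag{1}$$

*Multilayered Perceptrons.* An instance of SIM consists of a ReLU MLP $\sigma$, a class $c$, an interval $\mathbb F$, and a point $\mathbf x$ of the decision surface

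$$\mathcal D_c=\{\mathbf z\in\mathbb F\mid \sigma_c(\mathbf z)\ge\sigma_j(\mathbf z)\text{ for all }j\}.$$

All data are rational. Ties favor $c$, so $\mathcal D_c$ is compact, as assumed in [12]. An interval $I$ is *sound* if $\mathbf x\in I\subseteq\mathcal D_c$. The maximum of an objective $\omega$ over sound intervals is denoted $\operatorname{opt}_\omega$. An instance is *$\rho$-robust* if $\mathbb F=[-1,1]^d$, $\mathbf x=\mathbf 0$, and the *uniform* interval $[-\rho,\rho]^d$ is sound.

Let $r(t)=\max\{0,t\}$. A function is *shallow* if it has the form

$$f(\mathbf z)=b_0+\sum_j c_j\,r(\mathbf w_j\cdot\mathbf z+b_j). \tag{2}$$

We identify $f$ with the one-hidden-layer MLP $\sigma=(r(1),r(1+f))$ and take $c=1$. Its decision surface is $\{\mathbf z\in\mathbb F\mid f(\mathbf z)\le0\}$.

*Verification Oracles.* The *soundness oracle* receives an interval, and either confirms that it is sound or returns an arbitrary counterexample of polynomial length. We consider two kinds of deterministic polynomial-time algorithms, both of which may read the weights. A *local algorithm* has unit-cost access to the soundness oracle of the given instance. An *$\mathbf{NP}$-oracle algorithm* has unit-cost access to SAT, and can therefore simulate a local one [9,14]. An algorithm has *ratio* $R$ for $\omega$ if it always returns a sound $I$ with $R\cdot\omega(I)\ge\operatorname{opt}_\omega$.

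*The Second Level.* Let $\varphi(\mathbf a,\mathbf b)$ be a Boolean formula, with $\mathbf a\in\{0,1\}^n$. Call $\mathbf a$ *good* if $\varphi(\mathbf a,\cdot)$ is unsatisfiable. Deciding whether a good assignment exists is $\Sigma_2^p$-complete [16]. If $\mathbf P^{\mathbf{NP}}=\Sigma_2^p$, the polynomial hierarchy collapses to $\mathbf P^{\mathbf{NP}}$.

## 3 Forbidden Points in One Hidden Layer

The reduction of [12] starts from an explicit list of forbidden points. To reach the second level, we need to forbid exponentially many points with a small network. We describe them as the zeros of a function on a grid.

**Definition 1 (Terms).** Let $G\subset\mathbb Z$ be finite and nonempty. A *$t$-term* is the indicator function, on $G^d$, of a conjunction of at most $t$ conditions of the form $y_i=g$, with $g\in G$.

**Lemma 1.** *Fix $t\ge1$, and let $G\subseteq\{-B,\dots,B\}$, with $B\ge1$. Let $P\colon G^d\to\mathbb Z_{\ge0}$ be given as an integer combination of $t$-terms, and let $Z=P^{-1}(0)$. In time polynomial in $d$, $B$ and the description of $P$, one can construct a shallow $f$ with integer weights and an integer $M\ge8$ such that, for all $\mathbf y\in\mathbb R^d$,*

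$$\max\{f(\mathbf y),-1\}=\max\{1-M\operatorname{dist}_1(\mathbf y,Z),\,-1\}. \tag{3}$$

Thus $f$ is positive exactly on small $\ell_1$-balls around $Z$. As is usual in hardness proofs for verification [9], the construction penalizes inputs that are far from discrete values.

## 4 Intervals & List Decoding

A *face* is a pair $e=(i,s)\in[d]\times\{-1,+1\}$. For an interval $[\boldsymbol\ell,\mathbf u]$ containing $\mathbf 0$, its *reach* is $u_i$ at the face $(i,+1)$ and $-\ell_i$ at the face $(i,-1)$. Given $\rho>0$ and an integer $q\ge1$, we put

$$\rho'=(1+1/q)\rho .$$

A face is *long* if its reach is at least $\rho'$. A coordinate is *long* if at least one of its two faces is. Along every other coordinate, the edge is shorter than $2\rho'$.

### 4.1 Faces as Claims

**Definition 2 (Claim System).** A *claim system* is a set of bit strings of equal length, called *claims*, each of which is true or false of each $\mathbf a\in\{0,1\}^n$. A *$k$-decoder*, for $k\ge1$, is an algorithm that receives $k$ distinct claims and returns a list of assignments. The list must contain every $\mathbf a$ of which all $k$ claims are true.

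We label each face with a claim. Intuitively, an interval asserts that claim by reaching beyond $\rho$ at the face. A counterexample selects $k$ asserted claims, decodes them, and shows that no assignment on the list is good.

**Lemma 2.** *Consider a formula $\varphi$ and a claim system with a $k$-decoder running in time $T$, where $T$ is at least the decoder's input length. From these alone one can compute, in time $\operatorname{poly}(|\varphi|,T)$, an integer $S$ with $k\le S\le\operatorname{poly}(|\varphi|,T)$ and the following property.*

*Given $d$, a labeling of the $2d$ faces by claims, a rational $\rho>0$ and an integer $q\ge1$, one can construct a shallow $f$, in time polynomial in $|\varphi|,T,d,q$ and the length of $\rho$, such that for every interval $I\subset\mathbb R^d$ containing $\mathbf 0$:*

1. *$f\le-1$ on $[-\rho,\rho]^d$.*
2. *If $\mathbf a$ is good, and every face at which $I$ has reach greater than $\rho$ has a label true of $\mathbf a$, then $f\le-1$ on $I$.*
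3. *Suppose no assignment is good. If $I$ has at least $S$ long coordinates, and has $k$ long faces on distinct coordinates with distinct labels, then $f=1$ at some point of $I$.*

It is essential that $S$ does not depend on $d$, and that item 3 does not prescribe *which* coordinates are long.

### 4.2 Dense & Sparse Claim Systems

We use two claim systems. In the first, almost all claims are true, so the interval of a good assignment has almost all of its edges at full length. Each claim excludes one value of one symbol in a concatenation of Reed–Solomon and Hadamard codes. Decoding follows the method of [7,17].

**Lemma 3 (Dense Claims).** *For every $n$ and every power of two $q\ge4$, one can construct in time $\operatorname{poly}(n,q)$ a system of $kq$ claims, partitioned into pairs, with a $k$-decoder running in time $\operatorname{poly}(n,q)$. Exactly $k$ claims are false of each $\mathbf a$, and no two of these form a pair.*

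In the second system few claims are true, but the decoder can be far smaller than the system. The construction adapts the use of distinct degrees by Dvir and Lovett [5].

**Lemma 4 (Sparse Claims).** *Fix $m\ge1$. For every prime $p>n$, there is an explicit system of $p^{m+1}$ claims, exactly $p^m$ of which are true of each $\mathbf a$. It has an $(n^m+1)$-decoder running in time $\operatorname{poly}(n,\log p)$, with exponent depending on $m$.*

## 5 Optimization over Interval Certifications

### 5.1 On the Inapproximability of Sound Maximization

Lem. 2 and Lem. 3 separate two extreme situations. In one, a sound interval spans the whole input space along almost every coordinate. In the other, every sound interval is barely wider than $[-\rho,\rho]^d$ along almost every coordinate.

**Theorem 1.** *Fix a power of two $q\ge4$ and a rational $\rho>0$ with $\rho'\le1$. On $\rho$-robust instances with one hidden layer, it is $\Sigma_2^p$-hard to distinguish the following cases.*

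- ***Yes.** Some sound interval has all edges of length at least $1+\rho$, and all but $2d/q$ edges of length $2$.*
- ***No.** Every sound interval has fewer than $2d/q$ long coordinates.*

The reduction is deterministic and many-one. The interval in the Yes case satisfies $f\le-1$, and the counterexamples in the No case satisfy $f=1$. Hence the result does not depend on how ties are broken.

### 5.2 The Optimality of Uniform Intervals

For $0<\rho<1$, define

$$R_\alpha(\rho)=\frac{1+\rho}{2\rho},\qquad R_\pi(\rho)=R_\mu(\rho)=\frac1\rho .$$

These are the ratios attained by the dichotomic search of [12], run to full precision.

**Proposition 1.** *There are local algorithms with ratio $1$ for $\mathcal A$ and ratio $d$ for $\pi$. On $\rho$-robust instances, a local algorithm computes the largest sound uniform interval, and this interval has ratio $R_\omega(\rho)$ for each $\omega\in\{\alpha,\pi,\mu\}$.*

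The next proposition shows that the second level is the right one. Its first part uses Sontag's theorem [15], in the manner of [21].

**Proposition 2.** *Deciding whether $\operatorname{opt}_\alpha\ge\gamma$, whether $\operatorname{opt}_\pi\ge\gamma$, and whether $\operatorname{opt}_\alpha>0$ are problems in $\Sigma_2^p$. If $\mathbf P^{\mathbf{NP}}=\Sigma_2^p$, then for fixed $\rho,\varepsilon>0$ and $\omega\in\{\alpha,\pi,\mu\}$, some $\mathbf{NP}$-oracle algorithm has ratio $1+\varepsilon$ for $\omega$ on $\rho$-robust instances.*

We can now state the main result.

**Theorem 2 (Exact Thresholds).** *Fix a rational $0<\rho<1$, an objective $\omega\in\{\alpha,\pi,\mu\}$, and a constant $1<R<R_\omega(\rho)$. On $\rho$-robust instances:*

1. *A local algorithm has ratio $R_\omega(\rho)$.*
2. *Approximating $\operatorname{opt}_\omega$ within $R$ is $\Sigma_2^p$-hard. An $\mathbf{NP}$-oracle algorithm with ratio $R$ exists iff $\mathbf P^{\mathbf{NP}}=\Sigma_2^p$.*
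3. *A local algorithm with ratio $R$ exists iff $\mathbf P=\mathbf{NP}$.*

*The lower bounds hold for one hidden layer, and the upper bounds for any depth.*

For the volume itself, the sphere loses at most a factor $(1/\rho)^d$, and no smaller constant base is achievable. Item 3 strengthens the intractability theorem of [12] under the same assumption. Item 2 extends it to all $\mathbf{NP}$ oracles, under an assumption that is also necessary.

**Corollary 1.** *The decision version of SIM is $\Sigma_2^p$-complete for $\alpha$ and $\pi$, and $\Sigma_2^p$-hard for $v$, even for one hidden layer.*

### 5.3 Arbitrary Radii & Non-Triviality

Prop. 1 gives ratio $d$ for the perimeter on every instance. The sparse claim system shows that the exponent is optimal.

**Theorem 3.** *For every $\varepsilon>0$, approximating $\operatorname{opt}_\pi$ within $d^{1-\varepsilon}$ is $\Sigma_2^p$-hard, even for one hidden layer.*

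If $\mathbf x$ lies in the interior of $\mathcal D_c$, a certification of positive volume always exists [12]. Without this assumption, even its existence is hard to decide.

**Theorem 4.** *Deciding whether a sound interval of positive volume exists is $\Sigma_2^p$-complete. It remains hard for one hidden layer, under the promise that $\operatorname{opt}_\alpha\ge1$ or $\operatorname{opt}_\alpha=0$.*

Consequently, on general instances no $\mathbf{NP}$-oracle algorithm has any finite ratio for $\alpha$ or $v$, unless $\mathbf P^{\mathbf{NP}}=\Sigma_2^p$. This is the only lower bound in the paper that uses the convention on ties.

## 6 Conclusions & Future Work

Of the four objectives of [12], the diameter can be maximized with polynomially many verifier calls. The other three are $\Sigma_2^p$-hard, and at every fixed robustness radius the uniform interval already attains their best constant ratio. These are worst-case statements, and general intervals may still be much larger than spheres on trained networks. It would be useful to identify properties of such networks that allow better guarantees. We also leave open whether the exact volume problem belongs to $\Sigma_2^p$.

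## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** Put $K=2B+1$. To a term with conditions $y_{i_j}=g_j$, $j=1,2,\dots$, associate the affine function

$$h(\mathbf y)=\sum_j K^{j-1}(y_{i_j}-g_j).$$

On $G^d$, each difference is an integer of absolute value less than $K$. Hence $h$ is an integer there, and it vanishes exactly when all the conditions hold. The trapezoid

$$\theta(s)=r(4s+2)-r(4s+1)-r(4s-1)+r(4s-2)$$

takes values in $[0,1]$. It equals $1$ for $|s|\le1/4$ and $0$ for $|s|\ge1/2$. Replace each term of $P$ by $\theta(h(\mathbf y))$ to obtain a shallow function $\widetilde P$. Then $|\widetilde P|\le W$, where $W$ is the sum of the absolute values of the coefficients of $P$.

Let $\gamma_1<\gamma_2<\cdots$ be the elements of $G$. Comparing slopes gives

$$\operatorname{dist}(s,G)=r(s-\gamma_1)+r(\gamma_1-s)+\sum_{j\ge2}\big[r(2s-2\gamma_j)-r(2s-\gamma_{j-1}-\gamma_j)\big].$$

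So $\Delta(\mathbf y)=\operatorname{dist}_1(\mathbf y,G^d)=\sum_i\operatorname{dist}(y_i,G)$ is shallow. Define

$$M=8(W+1)K^t,\qquad f=1-2\widetilde P-M\Delta .$$

Suppose first that $\Delta(\mathbf y)>1/(4K^t)$. Then $M\Delta(\mathbf y)>2W+2$, so $f(\mathbf y)<-1$. Since $\operatorname{dist}_1(\mathbf y,Z)\ge\Delta(\mathbf y)$, both sides of (3) equal $-1$.

Otherwise, let $\mathbf y^*$ be the grid point nearest to $\mathbf y$. Each $h$ satisfies $|h(\mathbf y)-h(\mathbf y^*)|\le K^t\Delta(\mathbf y)\le1/4$, so $\widetilde P(\mathbf y)=P(\mathbf y^*)$. If $\mathbf y^*\in Z$, this gives $f(\mathbf y)=1-M\operatorname{dist}_1(\mathbf y,Z)$. If $\mathbf y^*\notin Z$, then $P(\mathbf y^*)\ge1$ and $\operatorname{dist}_1(\mathbf y,Z)\ge3/4$, so both sides of (3) again equal $-1$. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 2.** *The circuit.* Build a circuit $C$ of binary NAND gates, of size $\operatorname{poly}(|\varphi|,T)$. Its inputs are $k$ claims and $T$ assignments $\mathbf b^1,\dots,\mathbf b^T$. It rejects if the claims are not distinct. Otherwise it runs the decoder, obtains a list $\mathbf a^1,\dots,\mathbf a^L$ with $L\le T$, and accepts iff $\varphi(\mathbf a^j,\mathbf b^j)$ holds for all $j\le L$. It has two properties.

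- (i) If all $k$ claims are true of a good $\mathbf a$, then $C$ rejects. Indeed, either the claims are not distinct or $\mathbf a$ is on the list.
- (ii) If no assignment is good, then $C$ accepts any $k$ distinct claims, for suitable $\mathbf b^1,\dots,\mathbf b^T$.

Number the nodes of $C$, both input bits and gates, as $k+1,\dots,S$. This defines $S$. Let $\operatorname{in}(j,h)$ be the node holding bit $h$ of the $j$-th claim, and let $\operatorname{out}$ be the output node.

*The forbidden points.* Put $G=\{0\}\cup\{\pm(qS+j)\mid j\in[S]\}$. For a face $e=(i,s)$, let $\operatorname{lab}(e)$ be its label, and let $\chi_{e,j}$ be the indicator of $y_i=s(qS+j)$. Put $N_j=\sum_e\chi_{e,j}$. For a gate $j$ with predecessors $j',j''$, put $\Gamma_j=N_{j'}+N_{j''}+2N_j$. Define

$$\begin{aligned}P={}&\sum_{j\le k}(N_j-1)^2+\sum_{j>k}N_j(N_j-1)+\sum_{j\le k}\sum_h\Big(N_{\operatorname{in}(j,h)}-\sum_e\operatorname{lab}(e)_h\,\chi_{e,j}\Big)^2\\&+\sum_{\text{gates }j}(\Gamma_j-2)(\Gamma_j-3)+(N_{\operatorname{out}}-1)^2 .\end{aligned}$$

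This expands into polynomially many $2$-terms, and every displayed summand is a nonnegative integer on $G^d$. For values in $\{0,1\}$, we have $\Gamma_j\in\{2,3\}$ iff $N_j=\operatorname{NAND}(N_{j'},N_{j''})$. Therefore $P(\mathbf y)=0$ iff both of the following hold:

- for each $j\le k$, exactly one face $e_j$ has $\chi_{e_j,j}(\mathbf y)=1$;
- the numbers $N_j(\mathbf y)$, $j>k$, are the node values of an accepting computation of $C$ on the claims $\operatorname{lab}(e_1),\dots,\operatorname{lab}(e_k)$.

Let $f_0$ be the function that Lem. 1 gives for $P$, and put $f(\mathbf z)=f_0(qS\mathbf z/\rho)$.

*Items 1 and 2.* Suppose $f(\mathbf z)>-1$. By (3), the point $\mathbf y=qS\mathbf z/\rho$ is at distance less than $2/M<1$ from a zero of $P$. Let $e_1,\dots,e_k$ be the faces of that zero. If $e_j=(i,s)$, then $sy_i>qS+j-1\ge qS$, so $sz_i>\rho$. This proves item 1. If moreover $\mathbf z\in I$, then $I$ has reach greater than $\rho$ at every $e_j$. Under the hypothesis of item 2, $C$ would then accept $k$ claims that are true of a good assignment, contradicting (i).

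*Item 3.* Let $e_1,\dots,e_k$ be the given long faces. By (ii), $C$ has an accepting computation on their labels. For each node $j$ of value $1$ in it, choose a long face $e_j$ on a coordinate not used so far. This is possible because there are $S-k$ nodes and at least $S$ long coordinates. For every chosen face $e_j=(i,s)$, including the first $k$, set $y_i=s(qS+j)$. Set all other coordinates to $0$. Then $P(\mathbf y)=0$, so $f=1$ at $\mathbf z=\rho\mathbf y/(qS)$. Each nonzero entry of $\mathbf z$ points toward a long face and has absolute value at most $\rho'$. Hence $\mathbf z\in I$. ∎

**Proof of Lemma 3.** Let $Q$ be the least power of two with $Q\ge16q^3n$, and put $k=Q^2$. Fix a $\mathrm{GF}(2)$-linear surjection $\tau\colon\mathrm{GF}(Q)\to\mathrm{GF}(2)^{\log_2q}$. Let $p_{\mathbf a}(X)=\sum_{j\in[n]}a_jX^{j-1}$. For $\xi,w\in\mathrm{GF}(Q)$ and $s\in\mathrm{GF}(2)^{\log_2q}$, the claim $(\xi,w,s)$ states that

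$$\tau\big(w\,p_{\mathbf a}(\xi)\big)\ne s .$$

Pair the claims that differ only in the first bit of $s$. For each $(\xi,w)$, exactly one claim is false of $\mathbf a$. This gives the stated counts.

Now suppose $Q^2$ distinct claims are given. Call $\xi$ *heavy* if it is the first entry of at least $Q/2$ of them. The other values of $\xi$ account for at most $Q^2/2$ claims, and each $\xi$ accounts for at most $Qq$. Hence at least $Q/(2q)\ge8q^2n$ values are heavy.

For a heavy $\xi$, compute by enumeration the set

$$U_\xi=\{\beta\in\mathrm{GF}(Q)\mid\tau(w\beta)\ne s\text{ for every given claim }(\xi,w,s)\}.$$

We show that $|U_\xi|\le2q^2$. We may assume that $U_\xi$ is nonempty. Choose $(w,s)$ uniformly at random. The events $\tau(w\beta)=s$ have probability $1/q$. They are pairwise independent, since $\tau(w(\beta-\beta'))$ is uniform for $\beta\ne\beta'$. By Chebyshev's inequality, the probability that none occurs for $\beta\in U_\xi$ is at most $q/|U_\xi|$. Since $\xi$ is heavy, this probability is at least $(Q/2)/(Qq)=1/(2q)$. The bound follows.

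Put $L=2q^2$, and select $H=4Ln=8q^2n$ heavy values. There are at most $HL$ pairs $(\xi,\beta)$ with $\xi$ selected and $\beta\in U_\xi$. Since $(H/2+1)(2L+1)>HL$, linear algebra yields a nonzero polynomial $A(X,Y)$ that vanishes at all these pairs, with $\deg_XA\le H/2$ and $\deg_YA\le2L$.

If all given claims are true of $\mathbf a$, then $p_{\mathbf a}(\xi)\in U_\xi$ for each selected $\xi$. So $A(X,p_{\mathbf a}(X))$ has $H$ roots. Its degree is at most $H/2+2L(n-1)<H$, so it is the zero polynomial. The root-finding procedure of [13] lists all polynomials $p$ of degree less than $n$ with $A(X,p(X))=0$. With univariate roots found by enumeration, it is deterministic and takes time polynomial in $n$, $Q$ and $\deg A$. The decoder returns those whose coefficients lie in $\{0,1\}$. ∎

**Proof of Lemma 4.** For $j\in[n]$, define the linear form $\lambda_j(\boldsymbol\xi)=\sum_{i\in[m]}j^{i-1}\xi_i$ on $\mathrm{GF}(p)^m$. Since $p>n$, any $m$ of these forms are linearly independent, by the Vandermonde determinant. For $\mathbf a\in\mathrm{GF}(p)^n$, put

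$$g_{\mathbf a}(\boldsymbol\xi)=\sum_{j\in[n]}a_j\,\lambda_j(\boldsymbol\xi)^j .$$

The claim $(\boldsymbol\xi,s)\in\mathrm{GF}(p)^{m+1}$ states that $g_{\mathbf a}(\boldsymbol\xi)=s$. Exactly $p^m$ claims are true of each $\mathbf a$.

Suppose $n^m+1$ distinct claims are given. If two share their point $\boldsymbol\xi$, they are contradictory and the decoder returns the empty list. Otherwise, their points form a set $\Xi$ of size $n^m+1$. The claims are linear equations in $\mathbf a$, with kernel

$$V=\{\mathbf a\in\mathrm{GF}(p)^n\mid g_{\mathbf a}=0\text{ on }\Xi\}.$$

We show that $\dim V<m$. If not, Gaussian elimination gives $m$ vectors of $V$ whose last nonzero entries equal $1$ and lie in distinct positions $j_1,\dots,j_m$. Use $\zeta_i=\lambda_{j_i}(\boldsymbol\xi)$ as coordinates on $\mathrm{GF}(p)^m$. The $i$-th vector shows that, on $\Xi$, the power $\zeta_i^{j_i}$ equals a polynomial of total degree less than $j_i$. By induction on total degree, every polynomial agrees on $\Xi$ with a combination of the monomials $\prod_i\zeta_i^{e_i}$ having $0\le e_i<j_i$ for all $i$. Every function $\Xi\to\mathrm{GF}(p)$ is the restriction of a polynomial. Hence $|\Xi|\le\prod_ij_i\le n^m$, a contradiction.

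The system is therefore inconsistent or has fewer than $m$ free variables. The decoder tries all Boolean values of the free variables and returns the Boolean solutions. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 1.** Given $\varphi$, take the system of Lem. 3 and the integer $S$ of Lem. 2. For each of the $kq/2$ pairs, create $S$ coordinates, and label the two faces of each with the two claims of the pair. Thus $d=Skq/2$ and $2d/q=Sk$. Let $f$ be given by Lem. 2, with $\mathbb F=[-1,1]^d$ and $\mathbf x=\mathbf 0$. The construction takes polynomial time, and the instance is $\rho$-robust by Lem. 2(1).

Suppose $\mathbf a$ is good. Take the interval with reach $1$ at the faces whose labels are true of $\mathbf a$, and reach $\rho$ at the others. It is sound by Lem. 2(2). By Lem. 3, exactly $Sk$ of its edges have length $1+\rho$, and the rest have length $2$.

Suppose no assignment is good, and let $I\ni\mathbf 0$ have at least $Sk$ long coordinates. These come from at least $k$ different pairs. Choosing one long face for each of $k$ such pairs gives distinct coordinates and distinct labels. By Lem. 2(3), $f=1$ somewhere in $I$, so $I$ is not sound. ∎

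**Proof of Proposition 1.** For $\mathbf g,\mathbf h\in\{0,1\}^d$, consider the nested intervals

$$I_t=\mathbb F\cap[\mathbf x-t\mathbf g,\ \mathbf x+t\mathbf h],\qquad 0\le t\le\mathcal A(\mathbb F).$$

Since $\mathcal D_c$ is closed, there is a largest $t^*$ for which $I_{t^*}$ is sound. The counterexamples form a finite union of sets, one for each activation pattern and rival class. Each set is defined by strict or weak linear inequalities of polynomial length. Thus $t^*$ is either $\mathcal A(\mathbb F)$ or the value of a linear program of polynomial size, and so it is a rational of polynomial length. Dichotomic search with the soundness oracle, followed by continued-fraction rounding, finds it exactly.

Let one of $\mathbf g,\mathbf h$ be a unit vector and the other be zero. The $2d$ resulting searches give the longest sound segment through $\mathbf x$ along each axis. Let $J$ be the longest of these segments. Every sound interval contains a translate through $\mathbf x$ of each of its edges. Hence $\mathcal A(J)=\operatorname{opt}_{\mathcal A}$, and $\pi(J)=\mathcal A(J)\ge\operatorname{opt}_\pi/d$.

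On a $\rho$-robust instance, $\mathbf g=\mathbf h=\mathbf 1$ gives the largest sound uniform interval, of radius $\rho^*\in[\rho,1]$. On it, $\alpha=\mu=\pi/d=2\rho^*$. No edge in $\mathbb F$ is longer than $2$, which gives ratio $1/\rho$ for $\pi$ and $\mu$. By maximality of $\rho^*$, every sound interval has reach at most $\rho^*$ at some face. Hence $\operatorname{opt}_\alpha\le1+\rho^*$, and the ratio for $\alpha$ is at most $(1+\rho^*)/(2\rho^*)\le R_\alpha(\rho)$. ∎

**Proof of Proposition 2.** Sontag [15] proved that deciding an $\exists\forall$ sentence over the reals, whose matrix is a Boolean combination of rational linear inequalities, is in $\Sigma_2^p$. Each of our three questions is such a sentence. The existential variables are $\boldsymbol\ell,\mathbf u$, subject to $\mathbf x\in[\boldsymbol\ell,\mathbf u]\subseteq\mathbb F$ and to the linear conditions on the objective. The universal variables are $\mathbf z$ and the neuron values. The matrix also states that, if $\boldsymbol\ell\le\mathbf z\le\mathbf u$ and the MLP's equations hold, then no score exceeds that of $c$.

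For the second part, take an optimal interval and round its endpoints toward $0$ to multiples of $\delta$. It stays sound, and each edge loses at most $2\delta$. We have $\operatorname{opt}_\alpha\ge2\rho$ and $\operatorname{opt}_\pi\ge2\rho d$. An interval optimal for $\mu$ has volume at least $(2\rho)^d$, so each of its edges is at least $2\rho^d$. In all three cases, rounding multiplies the objective by at least $1-\delta/\rho^d$. This is at least $1/(1+\varepsilon)$ for a suitable $\delta=2^{-O(d)}$.

Intervals on this grid have descriptions of polynomial length, and soundness is in $\mathbf{coNP}$. So it is a $\Sigma_2^p$ question whether some sound grid interval has a description with a given prefix and has $\alpha$, $\pi$ or $v$ at least a given value. If $\mathbf P^{\mathbf{NP}}=\Sigma_2^p$, dichotomic search on the value followed by prefix search finds the best grid interval. ∎

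**Proof of Theorem 2.** Item 1 is Prop. 1. Both "if" directions follow from Prop. 2, because under $\mathbf P=\mathbf{NP}$ its hypothesis holds and its algorithm needs no oracle.

*Hardness in item 2.* Apply Th. 1 and (1). In the Yes case, some sound interval has

$$\alpha\ge1+\rho,\qquad \pi/d\ge\mu\ge2^{1-2/q}.$$

In the No case, every sound interval has

$$\alpha<2\rho',\qquad \mu\le\pi/d\le2\rho'+4/q .$$

As $q\to\infty$, we have $\rho'\to\rho$, and the quotient of the two bounds tends to $R_\omega(\rho)$. Fix $q$ large enough that $\rho'\le1$ and the quotient exceeds $R$. An approximation within $R$ then distinguishes the two cases.

*Hardness in item 3.* We construct $\mathbf{NP}$-hard gap instances whose soundness oracle runs in polynomial time. Fix $t\ge2$, and fix $q$ with $\rho'\le1$. Let $\mathcal E$ be a family of sets, each consisting of $t$ faces on distinct coordinates. Put $G=\{0,\pm(q+1)\}$. For $e=(i,s)$, let $\chi_e$ be the indicator of $y_i=s(q+1)$, and define

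$$P=(|\mathcal E|+1)\Big(\sum_e\chi_e-t\Big)^2+1-\sum_{E\in\mathcal E}\prod_{e\in E}\chi_e .$$

This function is nonnegative. It vanishes exactly when $\{e\mid\chi_e=1\}\in\mathcal E$, so it has $|\mathcal E|$ explicitly known zeros. Apply Lem. 1 and substitute $\mathbf y=q\mathbf z/\rho$. By (3), the resulting instance on $[-1,1]^d$, with $\mathbf x=\mathbf 0$, has three properties.

- An interval is sound if every $E\in\mathcal E$ contains a face of reach at most $\rho$. In particular, the instance is $\rho$-robust.
- An interval is not sound if some $E\in\mathcal E$ consists of long faces.
- The soundness oracle runs in polynomial time. For each zero of $P$, find the nearest point of the scaled interval by clamping its coordinates, and test whether the distance is less than $1/M$.

For $\alpha$, take a 3-CNF formula on $d$ variables, with three distinct variables per clause. Identify the faces with the literals. For each clause, put the set of its negated literals in $\mathcal E$. A satisfying assignment gives a sound interval with $\alpha=1+\rho$, with reach $1$ at true literals and $\rho$ at false ones. Conversely, a sound interval with $\alpha\ge2\rho'$ has a long face on every coordinate. Choosing one per coordinate gives an assignment that falsifies no clause. The gap is therefore $(1+\rho)/(2\rho')$.

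For $\pi$ and $\mu$, we use the following theorem of Dinur et al. [4, Lem. 4.2 and 4.3], with vertex weights removed by duplication as noted there. For every $\eta>0$ there is a $t$ such that it is $\mathbf{NP}$-hard to distinguish $t$-uniform hypergraphs on $d$ vertices that have an independent set of size at least $(1-\eta)d$ from those that have none of size at least $\eta d$.

Identify the vertices with the coordinates. For each hyperedge, put in $\mathcal E$ all $2^t$ choices of one face per vertex. In the first case, take $[-1,1]$ along the independent set and $[-\rho,\rho]$ elsewhere. This interval is sound and has $\pi/d\ge\mu\ge2\rho^\eta$. In the second case, the long coordinates of any sound interval form an independent set, so $\mu\le\pi/d\le2\rho'+2\eta$.

For large $q$ and small $\eta$, each gap exceeds $R$. Running a local algorithm of ratio $R$ with the polynomial-time oracle then gives $\mathbf P=\mathbf{NP}$. ∎

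**Proof of Corollary 1.** Hardness follows from the gaps in the proof of Th. 2(2). For $v$, use the $d$-th power of a rational threshold inside the gap for $\mu$. Membership is Prop. 2. ∎

**Proof of Theorem 3.** Fix $m$ with $2/(m+1)<\varepsilon$, and use the system of Lem. 4. The integer of Lem. 2 satisfies $S\le(|\varphi|\log_2p)^\kappa$, for an integer $\kappa\ge1$ depending only on $m$. Choose a prime $p$ between $|\varphi|^{2\kappa}$ and $2|\varphi|^{2\kappa}$. We may assume that $|\varphi|$ is large, so that $p>n$ and $S\le p$.

Create one coordinate per claim, and label both of its faces with that claim. Thus $d=p^{m+1}$, which is polynomial in $|\varphi|$. Apply Lem. 2 with $q=1$ and $\rho=1/d$, and take $\mathbb F=[-1,1]^d$ and $\mathbf x=\mathbf 0$.

If $\mathbf a$ is good, take $[-1,1]$ along its $p^m$ true claims and $[-\rho,\rho]$ elsewhere. This interval is sound, so $\operatorname{opt}_\pi\ge2p^m$.

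Suppose no assignment is good. Distinct coordinates have distinct labels and $S\ge k$. By Lem. 2(3), a sound interval therefore has fewer than $S$ long coordinates. Hence

$$\operatorname{opt}_\pi\le2S+2\rho'd\le2p+4\le4p .$$

The gap is at least $p^{m-1}/2=d^{1-2/(m+1)}/2$, which exceeds $d^{1-\varepsilon}$ for large $|\varphi|$. ∎

**Proof of Theorem 4.** Positive volume is equivalent to $\alpha>0$, so membership is Prop. 2. For hardness, take the function $f$ from the proof of Th. 1, with $q=4$ and $\rho=1/2$. Write it as in (2), and define on $\mathbb F=[-1,1]^d\times[0,1]$ the shallow function

$$\widehat f(\mathbf z,t)=b_0\,r(t)+\sum_jc_j\,r(\mathbf w_j\cdot\mathbf z+b_jt).$$

For $t>0$, it equals $t\,f(\mathbf z/t)$. Let $\mathbf x$ be the origin. Then $\widehat f(\mathbf x)=0$, so $\mathbf x\in\mathcal D_c$.

Suppose $\mathbf a$ is good. Let $I$ have reach $1$ at the faces whose labels are true of $\mathbf a$, and reach $0$ at the others. Every pair contains a true claim, so $\alpha(I\times[0,1])\ge1$. For each $t>0$, Lem. 2(2) applies to $t^{-1}I$. Hence $\widehat f<0$ on $I\times(0,1]$. By continuity, $I\times[0,1]$ is sound.

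Suppose no assignment is good, and let $I\times[0,t_0]$ be an interval of positive volume containing $\mathbf x$. For sufficiently small $t\in(0,t_0]$, all coordinates of $t^{-1}I$ are long. Lem. 2(3) holds for arbitrary intervals in $\mathbb R^d$ containing $\mathbf 0$. So the argument for the No case of Th. 1 gives $\mathbf z\in I$ with $f(\mathbf z/t)=1$. Then $\widehat f(\mathbf z,t)=t>0$, and the interval is not sound. ∎
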